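# Sharp Rates and Exact Recovery in Variable Bandwidth Selection for Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a data-driven bandwidth can approach the minimizer of the design-conditional mean squared error of a local polynomial fit of odd order $q$. We work at an interior point where the $(q+1)$th derivative of the coefficient vector is nonzero. Zhang and Lee (2000) gave a normal limit for the relative error, at rates slower than $n^{-2/(2q+3)}$. For the usual continuous kernels, and sufficiently smooth error variance and covariate second moments, we remove this restriction and attain the minimax rate. For kernels that jump at the ends of their support and satisfy a nondegeneracy condition, the error can vanish altogether. If the coefficient functions have Hölder smoothness $s>(q+1)(6q+11)/(2q+5)$, and the variance and second moments have smoothness above $2(q+1)/3$, the selected bandwidth *equals* the optimal one with probability tending to one. No selector achieves this uniformly over a Hölder class at or below the threshold for $s$.

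*AMS subject classifications:* primary 62G08; secondary 62G20, 60G50.

*Key words and phrases:* varying-coefficient models, local polynomial fitting, variable bandwidth, relative error, cube root asymptotics, exact recovery.

## 1. INTRODUCTION

The accuracy of a local polynomial fit is governed by its bandwidth, and the best bandwidth changes from point to point. Fan and Gijbels (1995) proposed choosing it by substituting pilot estimates into the exact conditional bias and variance. Fan *et al.* (1996b) analyzed the error of this rule in ordinary regression. Zhang and Lee (2000) extended the analysis to the varying-coefficient model of Hastie and Tibshirani (1993),
$$Y=X^T\mathbf a(U)+\varepsilon,\qquad E(\varepsilon\mid U,X)=0,\qquad \operatorname{Var}(\varepsilon\mid U,X)=\sigma^2(U),\tag{1.1}$$
where $X\in\mathbb R^p$. Ordinary regression is the case $X\equiv1$.

Let $h_{opt}$ minimize the conditional mean squared error of a fit of odd order $q$, and let the pilot fit have order $g>q$. Theorem 3 of Zhang and Lee (2000) states that the error of their selector relative to $h_{opt}$ is asymptotically normal, with rate $n^{-(g-q)/(2g+3)}$, provided that $\sigma^2(\cdot)$ is locally constant and
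$$\frac{g-q}{2g+3}<\frac{2}{2q+3}.\tag{1.2}$$

Other local selectors were developed by Fan *et al.* (1996a), and pre-asymptotic bias and variance formulas are used by Calonico *et al.* (2018). In density estimation, Hall and Marron (1991) and Hazelton (1999) obtained polynomial lower bounds for the relative error of global and local selectors, respectively. We know of no earlier result in which the error relative to a continuously ranging optimal bandwidth is exactly zero.

In this paper we compare the estimated and the true criterion directly, so that their common dependence on the design cancels. The outcome depends on the kernel at the ends of its support.

* For the usual continuous kernels, the normal limit holds without (1.2) and without homoscedasticity, if $\sigma^2(u)$ and $E(XX^T\mid U=u)$ are smooth enough. The exponent of the rate then approaches $1/2$ as the smoothness grows, and it is minimax.
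* For kernels with a jump, under a nondegeneracy condition, the normal limit holds when the pilot error is large compared with $(nh_{opt})^{-1/3}$. When the pilot errors are small compared with this quantity, the selector equals $h_{opt}$ with probability tending to one. We find the limit law in between, and the exact smoothness threshold for such recovery.

The second statement also shows that the theorem of Zhang and Lee needs a further condition on the kernel. The cube root scale and the limit process are those of Chernoff (1964), Groeneboom (1989), and Kim and Pollard (1990). Weak convergence cannot show that two minimizers coincide, however, and for this we count near-minimizers of a random walk.

Section 2 describes the selector, Section 3 states the results, and Section 4 treats particular kernels. The proofs are in Section 5.

## 2. THE ESTIMATOR AND THE BANDWIDTH SELECTION PROCEDURE

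Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1.1), and let $\mathscr D$ denote the observed covariates. We take the point of estimation to be $0$. Let $f(u)$ be the density of $U$ and $\Omega(u)=E(XX^T\mid U=u)$. Without an argument, $f$, $\Omega$ and $\sigma^2$ denote values at $0$. Put
$$\beta_k=\mathbf a^{(k)}(0)/k!,\qquad \mathbf d=\beta_{q+1},\qquad r(u)=\mathbf a(u)-\sum_{k=0}^q\beta_ku^k .$$

Let $P(t)=(1,t,\dots,t^q)^T$ and $\mathbf z_i=X_i\otimes P(U_i)$, and let $\mathbf e_k$ be the $k$th unit vector. The local polynomial estimator of $\mathbf a(0)$ with kernel $K$ and bandwidth $h$ is $\hat{\mathbf a}_h=\sum_i\mathbf w_i(h)Y_i$, where
$$\mathbf w_i(h)=(I_p\otimes\mathbf e_1^T)\Big\{\sum_jK(U_j/h)\mathbf z_j\mathbf z_j^T\Big\}^{-1}\mathbf z_iK(U_i/h).$$
The criterion of Zhang and Lee (2000) is $E\{(\hat{\mathbf a}_h-\mathbf a(0))^T\Omega(\hat{\mathbf a}_h-\mathbf a(0))\mid\mathscr D\}$. It equals
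$$\operatorname{MSE}(h;r,\sigma^2(\cdot),\Omega)=\mathbf b^T\Omega\mathbf b+\sum_i\sigma^2(U_i)\mathbf w_i^T\Omega\mathbf w_i,\qquad \mathbf b=\sum_i\mathbf w_iX_i^Tr(U_i).\tag{2.1}$$
We set it to $+\infty$ if the matrix to be inverted is singular.

Write
$$\ell=n^{-1/(2q+3)},\qquad N=n\ell=\ell^{-2q-2}.$$
Fix sequences with $n^{-1}\ll\underline h\ll\ell\ll\bar h\to0$, where $x\ll y$ means $x/y\to0$. The optimal bandwidth $h_{opt}$ is the minimizer of (2.1) over $[\underline h,\bar h]$. A criterion may have jumps or flat stretches. By its *minimizer* we always mean the smallest $h$ at which its value or its left limit equals the infimum.

The selector uses two nonrandom bandwidths $h_*$ and $h_0$, and has three steps.

1. Fit (1.1) by a local polynomial of order $g$ at $0$ with bandwidth $h_*$. Call the coefficients $\hat\beta_0,\dots,\hat\beta_g$, and put $\hat{\mathbf d}=\hat\beta_{q+1}$ and $\hat r(u)=\sum_{k=q+1}^g\hat\beta_ku^k$.
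2. With bandwidth $h_0$, fit local polynomials of order $g$ at $0$ to $X_iX_i^T$ and to the squared residuals $(Y_i-X_i^T\sum_k\hat\beta_kU_i^k)^2$. Let $\hat\Omega$ be the intercept of the first fit, and $\hat\sigma^2(\cdot)$ the whole polynomial of the second.
3. Let $\hat h$ be the minimizer of $\operatorname{MSE}(h;\hat r,\hat\sigma^2(\cdot),\hat\Omega)$ over $[\underline h,h_0]$.

This is the substitution method of Fan and Gijbels (1995). Zhang and Lee keep two terms of $\hat r$ and use a constant variance estimate, whereas we keep the full polynomials. We study the relative error
$$\mathcal E_n=(\hat h-h_{opt})/h_{opt}.$$

## 3. MAIN ASYMPTOTIC RESULTS

Let $k$ be the largest integer less than $s$. A function belongs to $\Sigma(s)$ if its $k$th derivative is Hölder continuous with exponent $s-k$ near $0$. We use the following conditions.

(1) $\mathbf a\in\Sigma(s)$ with $q+1<s\le g+1$, and $\mathbf d\ne0$.

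(2) $f(\cdot)\in\Sigma(1)$, and $\Omega(\cdot),\sigma^2(\cdot)\in\Sigma(\alpha)$ with $1\le\alpha\le g+1$. Also $f>0$, $\sigma^2>0$, and $\Omega$ is positive definite.

(3) For some $\eta\in(0,1]$, both $E(|X|^{4+2\eta}\mid U=u)$ and $E(\varepsilon^4\mid U=u,X)$ are bounded for $u$ near $0$.

(4) $K$ is a symmetric density vanishing outside $[-1,1]$. Its restriction to $[-1,1]$ is absolutely continuous, with a derivative of bounded variation.

(5) $\ell\ll h_0\le h_*\to0$.

Condition (4) allows $K(1)=0$, as for the Epanechnikov, biweight and triangular kernels. It also allows $K(1)>0$, as for the uniform kernel. Define
$$\Gamma=\int PP^TK,\qquad\tilde\Gamma=\int PP^TK^2,\qquad\mathbf u=\int t^{q+1}P(t)K(t)\,dt,$$
$$B_K=\mathbf e_1^T\Gamma^{-1}\mathbf u,\qquad V_K=\mathbf e_1^T\Gamma^{-1}\tilde\Gamma\Gamma^{-1}\mathbf e_1 .$$
Here $-B_K$ is the value at $0$ of the monic orthogonal polynomial of degree $q+1$ for the weight $K$. That polynomial is even and has simple zeros, so $B_K\ne0$. Let $B_*$ and $V_*$ be defined in the same way, with $g$ in place of $q$ in $P$ and $\mathbf u$, and with $\mathbf e_{q+2}$ in place of $\mathbf e_1$. Put
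$$h_a=\Big\{\frac{p\sigma^2V_K}{2(q+1)B_K^2\,\mathbf d^T\Omega\mathbf d\,fn}\Big\}^{1/(2q+3)},\qquad \Lambda(\Delta)=-\frac{2\,\mathbf d^T\Omega\Delta}{(2q+3)\,\mathbf d^T\Omega\mathbf d},$$
$$\delta_*=h_*^{s-q-1}+(nh_*^{2q+3})^{-1/2},\qquad\delta_0=h_0^\alpha+(nh_0)^{-1/2},\qquad v_n^2=\frac{4\sigma^2V_*}{(2q+3)^2\,\mathbf d^T\Omega\mathbf d\,fnh_*^{2q+3}}.$$

**Theorem 1.** *Assume conditions (1)–(5) and $\delta_0\ll\delta_*$. Suppose that either $K(1)=0$ or $\delta_*\gg N^{-1/3}$. Then*
$$\mathcal E_n=\Lambda(\hat{\mathbf d}-\mathbf d)+o_P(\delta_*)=O_P(\delta_*).$$
*If also $s=g+1$, $\mathbf a^{(g+1)}$ is continuous near $0$, and $h_*=O(n^{-1/(2g+3)})$, then*
$$v_n^{-1}\{\mathcal E_n-B_*h_*^{g-q}\Lambda(\beta_{g+1})\}\xrightarrow{D}N(0,1).$$

*Remark.* This is the limit law of Zhang and Lee, without (1.2). If $\alpha>s-q-1$, the choice $h_0=h_*$ gives $\delta_0\ll\delta_*$ for every $g$. If only $\alpha=2$, the choices $h_0=\ell\log n$ and $h_*\asymp n^{-1/(2g+3)}$ give $\delta_0\ll\delta_*$ throughout the range (1.2). In neither case need the variance be constant.

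We turn to kernels with a jump. Put $\kappa_0=K(1)\mathbf e_1^T\Gamma^{-1}P(1)$ and
$$\kappa_1=\frac{\kappa_0V_K\{1-P(1)^T\Gamma^{-1}\mathbf u\}}{(q+1)B_K},\qquad\kappa_2=\kappa_0\{2\mathbf e_1^T\Gamma^{-1}\tilde\Gamma\Gamma^{-1}P(1)-\kappa_0\},$$
$$\psi(X)=\kappa_1\frac{(\mathbf d^TX)^2}{\mathbf d^T\Omega\mathbf d}-\kappa_2\frac{X^T\Omega^{-1}X}{p}.$$
Up to a scale factor, $\psi(X)$ is the change in (2.1) when an observation enters a window of nearly optimal width. The nondegeneracy condition is as follows.

(6) $K(1)>0$, and the law of $X$ given $U=u$ is weakly continuous at $u=0$. Moreover, either (a) $\kappa_1\ne\kappa_2$, or (b) $K$ is uniform and the law of $\psi(X)$ given $U=0$ has no atoms.

Since $E\{\psi(X)\mid U=0\}=\kappa_1-\kappa_2$, condition (6) implies that
$$\rho_n=\Big[\frac{8E\{\psi(X)^2\mid U=0\}}{(2q+3)^2V_K^2\,fnh_a}\Big]^{1/3}$$
is a positive multiple of $N^{-1/3}$. For a standard two-sided Brownian motion $\mathbb W$, let
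$$\mathcal V(z)=\arg\min_t\{\mathbb W(t)+(t-z)^2\}.$$

**Theorem 2.** *Assume conditions (1)–(6) and $\delta_0\ll\rho_n$.*

*(i) If $\delta_*\ll\rho_n$, then $P(\hat h=h_{opt})\to1$.*

*(ii) If $h_*^{s-q-1}\ll\rho_n$ and $v_n/\rho_n\to v\in(0,\infty)$, then*
$$\mathcal E_n/\rho_n\xrightarrow{D}\mathcal V(v\mathcal G)-\mathcal V(0),$$
*where $\mathcal G$ is standard normal and independent of $\mathbb W$.*

*Remark.* In case (i), the data-driven estimate $\hat{\mathbf a}_{\hat h}$ is identical to the oracle estimate $\hat{\mathbf a}_{h_{opt}}$ with probability tending to one. The limit in (ii) has an atom at zero, because $\mathcal V$ is a pure jump process with finite jump intensity (Groeneboom, 1989, 2011). There is no conflict with the lower bounds cited in Section 1. Their targets are nonrandom, whereas $h_{opt}$ depends on the observed design.

The last theorem shows that these results are sharp. Let $\|\cdot\|_s$ be the Hölder norm on $[-1,1]$, and let
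$$\mathcal A_s=\{\mathbf a:\|\mathbf a\|_s\le C_1,\ |\mathbf d|\ge c_0\},$$
where $c_0>0$ and $C_1>\|2c_0\mathbf e_1u^{q+1}\|_s$. Put
$$s^*=\frac{(q+1)(6q+11)}{2q+5},\qquad \mathcal R_n(s)=\inf_{\check h}\sup_{\mathbf a\in\mathcal A_s}P(\check h\ne h_{opt}).$$
The infimum is over all selectors, including those that know $\sigma^2(\cdot)$ and the law of $(U,X)$.

**Theorem 3.** *Fix the law of $(U,X)$, $\sigma^2(\cdot)$ and $K$ satisfying (2)–(4). Let the errors be conditionally normal, and let $s>q+1$.*

*(i) Let $K(1)=0$. For each $\epsilon>0$ there is $c>0$ such that*
$$\liminf_n\ \inf_{\check h}\sup_{\mathbf a\in\mathcal A_s}P\{|\check h/h_{opt}-1|>cn^{-(s-q-1)/(2s+1)}\}\ge1-\epsilon .$$
*If $\alpha>s-q-1$, the selector with $g\ge s-1$ and $h_0=h_*=n^{-1/(2s+1)}$ attains this rate uniformly over $\mathcal A_s$.*

*(ii) Let condition (6) hold for every $\mathbf d\ne0$, and let $\alpha>2(q+1)/3$. Then*
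$$\mathcal R_n(s)\to1\ \text{ if }s<s^*,\qquad\liminf_n\mathcal R_n(s^*)>0,\qquad\mathcal R_n(s)\to0\ \text{ if }s>s^*.$$
*The last limit is attained for all $s>s^*$ by one selector, with*
$$g>s^*-1,\qquad h_*=n^{-1/(2s^*+1)}\log n,\qquad h_0=\ell\log n.\tag{3.1}$$

Part (i) is a counterpart, for the conditional criterion (2.1), of Hazelton's (1999) bounds.

## 4. SOME EXAMPLES

*Example 1 (Epanechnikov kernel).* Restriction (1.2) requires $g\le10$ when $q=1$, and $g\le6$ when $q=3$. The best resulting rates are $n^{-9/23}$ and $n^{-1/5}$. When $\mathbf a$, $\Omega(\cdot)$ and $\sigma^2(\cdot)$ are smooth enough, Theorem 1 gives a normal limit with any exponent $(g-q)/(2g+3)$.

*Example 2 (truncated Epanechnikov kernels).* Let $q=1$ and $K(t)\propto1-\vartheta t^2$ on $[-1,1]$, with $0<\vartheta<1$. Writing $\mu_2=\int t^2K$ and $\nu_0=\int K^2$, we find
$$\frac{\kappa_1-\kappa_2}{K(1)\nu_0}=\frac{1-\mu_2}{2\mu_2}-2+\frac{K(1)}{\nu_0}=-\frac{20\vartheta(1-\vartheta)}{(5-3\vartheta)(15-10\vartheta+3\vartheta^2)}<0 .$$
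Thus (6a) holds for every $p\ge1$, including ordinary regression and discrete covariates. Here $s^*=34/7$. Five bounded derivatives of $\mathbf a$, and two of $\Omega(\cdot)$ and $\sigma^2(\cdot)$, are enough smoothness for exact recovery, using $g=4$ and $h_*=n^{-7/75}\log n$. The efficiency of these kernels tends to that of the Epanechnikov kernel as $\vartheta\to1$.

*Example 3 (uniform kernel).* Now $\tilde\Gamma=\Gamma/2$, so $\kappa_2=\kappa_0^2$. Also $\kappa_1=\kappa_2$ by (5.10) below, since the criterion is constant between its jumps. The polynomial $t\,\mathbf e_1^T\Gamma^{-1}P(t)$ is a nonzero multiple of the Legendre polynomial of degree $q$, so $\kappa_0\ne0$.

For $p=1$ we have $\psi\equiv0$, and Theorem 2 does not apply. For $p\ge2$, $\psi$ is a nonzero quadratic form with conditional mean zero. Hence (6b) holds for every $\mathbf d\ne0$ if, given $U=0$, the vector $X$ has a density, apart from a possible intercept.

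Consider Example 1 of Zhang and Lee (2000) at the point $0$. There $X$ is bivariate normal and independent of $U$, the variance is constant, and $\mathbf a$ is analytic. Take the uniform kernel, $q=1$, $g=5$, and both pilot bandwidths equal to $n^{-1/13}$. All their conditions hold, including (1.2).

Their own selector uses $\hat\beta_2u^2+\hat\beta_3u^3$, together with estimates of $\sigma^2$ and $\Omega$ whose errors are $O_P(n^{-6/13})$. With $\Delta=0$, the left side of (5.2) below is therefore $O_P(n^{-4/13}+n^{-2/5})$, and (5.1) holds. Since $N^{-1/3}=n^{-4/15}$, Proposition 1(c) applies with $\delta=n^{-3/10}$. Their selector thus equals $h_{opt}$ with probability tending to one, and its error has no nondegenerate normal limit.

The step that fails is the lemma they use to pass from an expansion of the criterion to its minimizer. A uniform expansion with relative error $e$ determines the minimizer, in general, only to within $e^{1/2}$.

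## 5. PROOF OF THEOREMS

The letters $c$ and $C$ denote positive constants that may change from line to line. We allow $\mathbf a$ to depend on $n$, provided that its Hölder norm is bounded and $\mathbf d$ converges to a nonzero limit. Limiting constants are computed from that limit. We use the following standard facts.

* **Rosenthal and Berry–Esseen inequalities** (Petrov, 1995). A sum of $k$ independent centered variables with bounded absolute moments of order $2+\eta$ has such a moment at most $Ck^{1+\eta/2}$. If the variances are also bounded below, the sum lies in any interval of length $y$ with probability at most $C(yk^{-1/2}+k^{-\eta/2})$.
* **Harris's (1960) inequality.** Nondecreasing functions of independent variables are nonnegatively correlated.
* **Poisson approximation** (Barbour and Hall, 1984). The binomial $(n,\pi)$ and Poisson $(n\pi)$ laws differ by at most $\pi$ in total variation. Hence the observations in a set of probability $o(1)$ may be replaced by a Poisson process with the same mean measure.
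* **Mecke's formula** (Last and Penrose, 2017). The expected number of ordered pairs of distinct Poisson points with a given property is a double integral against the mean measure. The integrand is the probability that the property holds after the two points are added.
* **The argmin theorem** (Kim and Pollard, 1990). Suppose that processes converge weakly, uniformly on compact sets, to a continuous process that tends to infinity and has a unique minimizer. If their minimizers are tight, these converge in law to the minimizer of the limit.

All three theorems follow from one comparison result. Let $\delta\to0$ and $\ell\ll h^+\to0$ be nonrandom, and let $\Delta=O_P(\delta)$ be a vector in $\mathbb R^p$. We call a possibly random triple $(\tilde r,\tilde\sigma^2(\cdot),\tilde\Omega)$ a *$(\Delta,\delta)$-perturbation* if
$$\sup_{0<|u|\le h^+}\Big\{\frac{|\tilde r(u)-r(u)|}{|u|^{q+1}}+|\tilde\sigma^2(u)-\sigma^2(u)|\Big\}=o_P(1)\tag{5.1}$$
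and, for every fixed $D$,
$$\sup_{|u|\le D\ell}\Big\{\frac{|\tilde r(u)-r(u)-\Delta u^{q+1}|}{\ell^{q+1}}+|\tilde\sigma^2(u)-\sigma^2(u)|\Big\}+|\tilde\Omega-\Omega|=o_P(\delta).\tag{5.2}$$
Let $\tilde h$ minimize $\operatorname{MSE}(h;\tilde r,\tilde\sigma^2(\cdot),\tilde\Omega)$ over $[\underline h,h^+]$, and put $\tilde{\mathcal E}=\tilde h/h_{opt}-1$.

**Proposition 1.** *Assume (1)–(4), and consider a $(\Delta,\delta)$-perturbation.*

*(a) If $K(1)=0$ and $\delta\ge n^{-1/2}$, or if $\delta\gg N^{-1/3}$, then $\tilde{\mathcal E}=\Lambda(\Delta)+o_P(\delta)$.*

*(b) Assume (6) and $\delta\asymp N^{-1/3}$. Suppose that the law of $\Lambda(\Delta)/\rho_n$ given $\mathscr D$ converges weakly, in probability, to the fixed law of a variable $\mathcal G'$. Then $\tilde{\mathcal E}/\rho_n\to\mathcal V(\mathcal G')-\mathcal V(0)$ in law, with $\mathcal G'$ independent of $\mathbb W$.*

*(c) Assume (6) and $\delta\ll N^{-1/3}$. Then $P(\tilde h=h_{opt})\to1$.*

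The proof needs four lemmas.

**Lemma 1.** *Let $\phi$ be left-continuous, of bounded variation on $[0,\infty)$, and zero on $(1,\infty)$. Let $W_i=W_n(U_i,X_i)$, with $E(|W_i|^2\mid U_i)$ bounded for $|U_i|\le h''$. Let $\nu(h)$ be the sum $\sum_i\phi(|U_i|/h)W_i$ minus its mean, with $\nu(0)=0$. For small $h''>h'\ge0$,*
$$E\sup_{h'\le h\le h''}|\nu(h)-\nu(h')|\le C\{n(h''-h')\}^{1/2}.$$

*Proof.* Write $\phi(y)=\int_{[0,1]}1\{y\le z\}\mu(dz)$ for a finite signed measure $\mu$. It then suffices to treat centered sums of $W_i1\{h'z<|U_i|\le hz\}$. Symmetrize, condition on the data, and order the terms by $|U_i|$. Doob's inequality bounds the expected supremum by
$$C\big[nE|W_1|^21\{h'z<|U_1|\le h''z\}\big]^{1/2}.$$
The density of $U$ is bounded near $0$, and the result follows. ∎

**Lemma 2.** *Both $\tilde h/h_a$ and $h_{opt}/h_a$ tend to $1$ in probability.*

*Proof.* Apply Lemma 1 on the blocks $[2^m\underline h,2^{m+1}\underline h]$, and note that $\sum_{m\ge0}(n2^m\underline h)^{-1/2}\to0$. For $j=1,2$ and fixed $k$, this gives
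$$\frac1{nh}\sum_iK^j(U_i/h)(U_i/h)^kX_iX_i^T=f\Omega\int t^kK^j+o_P(1)$$
uniformly in $h\in[\underline h,h^+]$. By (5.1), $\tilde r(u)=u^{q+1}\{\mathbf d+o_P(1)\}$ and $\tilde\sigma^2(u)=\sigma^2+o_P(1)$ uniformly. So the perturbed criterion equals
$$\{1+o_P(1)\}\{B_K^2\mathbf d^T\Omega\mathbf d\,h^{2q+2}+p\sigma^2V_K/(nhf)\}$$
uniformly in $h$. The second factor is proportional to $y^{2q+2}+(2q+2)/y$, where $y=h/h_a$, and this has a well-separated minimum at $y=1$. The true triple is itself a perturbation, so the same argument covers $h_{opt}$. ∎

We now rescale. Put $x=h/\ell$, $x_0=h_a/\ell$, $I=[x_0/2,2x_0]$, $x^*=h_{opt}/\ell$ and $\tilde x=\tilde h/\ell$. Let $M(x)$ and $\tilde M(x)$ be $N$ times the true and the perturbed criterion. Put
$$T_i=U_i/\ell,\qquad R_i=|T_i|,\qquad \omega_i=1+|X_i|^2,\qquad\gamma(t)=\ell^{-q-1}r(\ell t).$$
Redefine $\mathbf z_i=X_i\otimes P(T_i)$, which leaves the weights $\mathbf w_i$ unchanged. Let $S=(A,B,B_1,Q)$, where
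$$(A,B,B_1)(x)=\frac1N\sum_iK(T_i/x)\,\mathbf z_i\big(\mathbf z_i^T,\ X_i^T\gamma(T_i),\ X_i^TT_i^{q+1}\big),$$
$$Q(x)=\frac1N\sum_iK^2(T_i/x)\,\sigma^2(U_i)\mathbf z_i\mathbf z_i^T .$$
With $\Omega_1=\Omega\otimes\mathbf e_1\mathbf e_1^T$, we have
$$M=F(S):=B^TA^{-1}\Omega_1A^{-1}B+\operatorname{tr}(\Omega_1A^{-1}QA^{-1}).$$
Define also $\Xi=F_1(S):=2B_1^TA^{-1}\Omega_1A^{-1}B$.

We can write
$$S(x)=N^{-1}\sum_i\{K(T_i/x)G_i+K^2(T_i/x)H_i\},$$
where $G_i$ and $H_i$ are functions of $(T_i,X_i)$ bounded by $C\omega_i$ when $R_i\le2x_0$. Almost surely the $R_i$ are distinct. The process $S$ jumps by $J_i/N$ at $R_i$, where $J_i=K(1)G_i+K(1)^2H_i$. Between jumps it is absolutely continuous, with a right derivative that we call $S^c$. Let $\bar S=ES$ and $\bar S^c=ES^c$.

Lemma 1 applies to $S$, and also to $xS^c(x)$, because $yK'(y)$ has bounded variation. In particular,
$$\sup_I|S-\bar S|+\sup_I|S^c-\bar S^c|=O_P(N^{-1/2}).\tag{5.3}$$

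Let $\bar G(t)=f(\ell t)E(G_i\mid T_i=t)$, and define $\bar H$ likewise. By (1) and (2), these functions converge to polynomials in Lipschitz norm on compact sets. Moreover,
$$\bar S^c(x)=-\int_{-1}^1y\{K'(y)\bar G(xy)+(K^2)'(y)\bar H(xy)\}\,dy,$$
$$\bar S'(x)=\bar S^c(x)+\sum_\pm\{K(1)\bar G(\pm x)+K(1)^2\bar H(\pm x)\}.$$
Hence the derivative of $m_n=F(\bar S)$ converges in Lipschitz norm on $I$ to that of
$$m(x)=B_K^2\mathbf d^T\Omega\mathbf d\,x^{2q+2}+p\sigma^2V_K/(fx).$$
Likewise, $F_1(\bar S)$ and its derivative converge uniformly to $2B_K^2x^{2q+2}\Omega\mathbf d$ and its derivative. Let $\zeta$ be the value of the last derivative at $x_0$, and let $\lambda=m''(x_0)$. Direct calculation gives
$$\lambda=(2q+3)p\sigma^2V_K/(fx_0^3),\qquad\zeta^T\Delta=-\lambda x_0\Lambda(\Delta).\tag{5.4}$$
For large $n$, $m_n$ is uniformly strongly convex on $I$, and its minimizer $x_n$ tends to $x_0$. Also
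$$m_n'(x)-m_n'(x')=\{\lambda+o(1)\}(x-x')\quad\text{as }n\to\infty\text{ and }x,x'\to x_0.\tag{5.5}$$

Put $c_n(x)=\nabla F(\bar S(x))\cdot\bar S^c(x)$ and $\xi_i=\nabla F(\bar S(R_i))\cdot J_i$. Define
$$Z(x)=\int_{x_0/2}^xc_n+\frac1N\sum_{x_0/2<R_i\le x}\xi_i,\qquad\tau(x)=x+\frac{1\{K(1)>0\}}N\sum_{R_i\le x}\omega_i .$$
Then $(EZ)'=m_n'$ and $|\xi_i|\le C\omega_i$. Define $Z_1$ in the same way as $Z$, from $F_1$. For a function $\Psi$ on $I$, let
$$[\Psi]=\sup_{x\ne x'}\frac{|\Psi(x)-\Psi(x')|}{|\tau(x)-\tau(x')|}.$$

**Lemma 3.** *We have*
$$[M-Z]+[\Xi-Z_1]=O_P(N^{-1/2}),\qquad[\Xi]=O_P(1),\qquad[\tilde M-M-\Delta^T\Xi]=o_P(\delta).$$

*Proof.* Between jumps, $M'=\nabla F(S)\cdot S^c=c_n+O_P(N^{-1/2})$ uniformly, by (5.3). Since $\bar S$ is continuous, the whole segment from $S(R_i-)$ to $S(R_i)$ lies within $\sup_I|S-\bar S|$ of $\bar S(R_i)$. By the mean value theorem, the jump of $M$ at $R_i$ is $N^{-1}\{\xi_i+O_P(N^{-1/2})|J_i|\}$, uniformly in $i$. This proves the bound for $M$, and the proof for $\Xi$ is the same.

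The norm $\|\Psi\|=\sup_I|\Psi|+[\Psi]$ is submultiplicative. The jumps of $S$ are at most $C\omega_i/N$, and
$$|S|+|S^c|\le CN^{-1}\sum_i\omega_i1\{R_i\le2x_0\}=O_P(1).$$
So $\|S\|=O_P(1)$. Since $[A^{-1}]\le\sup_I|A^{-1}|^2[A]$, we also have $\|A^{-1}\|=O_P(1)$, and hence $[\Xi]=O_P(1)$.

Let $\tilde B$ and $\tilde Q$ be the perturbed versions of $B$ and $Q$. The same bounds on jumps and derivatives, combined with (5.2), give
$$\|\tilde B-B-B_1\Delta\|+\|\tilde Q-Q\|=o_P(\delta).$$
Expand the products that define $\tilde M$. The term linear in $\Delta$ is $\Delta^T\Xi$, and the remaining terms of $\tilde M-M$ have norm $o_P(\delta)+O_P(\delta^2)$. ∎

The next lemma allows a small drift in a first-passage bound of a known type. For centered walks see Denisov *et al.* (2018), whose use of a martingale and a correlation inequality we adapt.

**Lemma 4.** *Let $\chi_1,\dots,\chi_k$ be independent, with $|E\chi_i|\le C_0k^{-1/2}$, $\operatorname{Var}\chi_i\ge1/C_0$ and $E|\chi_i|^{2+\eta}\le C_0$. For $y\ge0$,*
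$$P(y+\chi_1+\dots+\chi_j\ge0\ \text{ for all }j\le k)\le C(1+y)k^{-1/2},$$
*where $C$ depends only on $C_0$ and $\eta$.*

*Proof.* Let $\mu=C_0k^{-1/2}$, $b=1-\eta/2$ and $\phi(z)=z_++z_+^b$. For all real $t$,
$$(1+t)_+\le1+t+|t|^{2+\eta},\qquad(1+t)_+^b\le1+bt-ct^2+C|t|^{2+\eta}.$$
Taking $t=\chi_i/z$ with $z\ge1$ gives
$$E\phi(z+\chi_i)\le\phi(z)+2\mu-cz^{-1-\eta/2}+Cz^{-1-\eta}.$$
The right side is at most $\phi(z)+2\mu$ when $z$ is at least some constant $z_0\ge1$.

Let $Y_j=y+\chi_1+\dots+\chi_j$, let $\mathcal B_j=\{Y_1,\dots,Y_j\ge0\}$, and let $p_j=P(\mathcal B_j)$, with $p_0=1$. Induction on $j$ gives
$$E\{\phi(z_0+Y_j);\mathcal B_j\}\le\phi(z_0+y)+2\mu\sum_{i<j}p_i .$$
By Harris's inequality, the left side is at least $p_jE(Y_j)_+$. The inequalities of Hölder and Rosenthal give $E(Y_j)_+\ge c'j^{1/2}-j\mu$ for some $c'>0$.

Let $k_1=\lfloor\epsilon k\rfloor$, where the constant $\epsilon\le1$ satisfies $C_0\epsilon^{1/2}\le c'/16$. If $k_1=0$, then $k$ is bounded and the claim is trivial. Otherwise put $p^*=\max_{1\le j\le k_1}j^{1/2}p_j$. Since $\sum_{i<j}p_i\le1+2p^*j^{1/2}$ for $j\le k_1$, we obtain
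$$\tfrac{15}{16}c'p^*\le\phi(z_0+y)+2C_0+\tfrac14c'p^*.$$
Thus $p^*\le C(1+y)$. Finally, $p_k\le p^*k_1^{-1/2}$. ∎

*Proof of Proposition 1.* By Lemma 2, $x^*$ and $\tilde x$ tend to $x_0$ in probability.

**Step 1: part (a) when $K(1)=0$.** Here $M$ and $\tilde M$ are Lipschitz, and primes denote right derivatives. Put $e=M'-m_n'$. By Lemma 3, $\sup_I|e|=O_P(N^{-1/2})$, and
$$\tilde M'=M'+\zeta^T\Delta+o_P(\delta)$$
uniformly on shrinking neighborhoods of $x_0$. The derivative of a Lipschitz function takes both nonnegative and nonpositive values arbitrarily near an interior minimizer. By (5.5), $x^*$ and $\tilde x$ therefore lie within $O_P(w)$ of $x_n$, where $w=N^{-1/2}+\delta$.

Taylor expansion and (5.3) give
$$e=\nabla F(\bar S)\cdot(S^c-\bar S^c)+\nabla^2F(\bar S)(S-\bar S,\bar S^c)+O_P(N^{-1}).$$
The nonrandom coefficients here are uniformly Lipschitz. For fixed $D$, Lemma 1 yields
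$$\sup_{|x-x_n|\le Dw}|e(x)-e(x_n)|=O_P\{(w/N)^{1/2}\}=O_P\{N^{-3/4}+(\delta/N)^{1/2}\}.$$
This is $o_P(\delta)$, because $\delta\ge n^{-1/2}\ge N^{-5/8}$. Using the sign property of the derivatives again, we get
$$m_n'(x^*)+e(x_n)=o_P(\delta),\qquad m_n'(\tilde x)+e(x_n)+\zeta^T\Delta=o_P(\delta).$$
The design term $e(x_n)$ cancels on subtraction. By (5.4) and (5.5), $\tilde x-x^*=x_0\Lambda(\Delta)+o_P(\delta)$, as required.

**Step 2: part (a) when $K(1)>0$.** For any $\delta\to0$, put $w=N^{-1/3}+\delta$ and $Z^\circ=Z-EZ$. By Lemma 1,
$$E\sup_{|x-x_n|\le y}|Z^\circ(x)-Z^\circ(x_n)|\le C(y/N)^{1/2}.\tag{5.6}$$
The same bound holds for the centered versions of $Z_1$ and $\tau$, and $E\tau$ is uniformly Lipschitz. Summation over dyadic shells gives, for $D\ge1$,
$$E\sup_{|x-x_n|\ge Dw}\frac{|Z^\circ(x)-Z^\circ(x_n)|}{(x-x_n)^2}\le CD^{-3/2},\qquad E\sup_{|x-x_n|\ge w}\frac{|\tau(x)-\tau(x_n)|}{|x-x_n|}\le C .$$
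We have $m_n(x)-m_n(x_n)\ge c(x-x_n)^2$, and Lemma 3 gives $[\tilde M-Z]=O_P(w)$. So if $D$ is large, then with probability arbitrarily near one,
$$\tilde M(x)-\tilde M(x_n)\ge c(x-x_n)^2/2\quad\text{for all }x\in I\text{ with }|x-x_n|\ge Dw.$$
Applying this also to the true triple, we obtain
$$\tilde x-x_n=O_P(w),\qquad x^*-x_n=O_P(N^{-1/3}).\tag{5.7}$$

By Lemma 3, (5.5) and (5.6), uniformly for bounded $t$,
$$\tilde M(x_n+wt)-\tilde M(x_n)=\tfrac12\lambda w^2t^2+wt\,\zeta^T\Delta+Z^\circ(x_n+wt)-Z^\circ(x_n)+o_P(w^2).\tag{5.8}$$
If $\delta\gg N^{-1/3}$, the increment of $Z^\circ$ is $o_P(w^2)$, by (5.6). Then $\tilde x-x_n=-\zeta^T\Delta/\lambda+o_P(\delta)$, while $x^*-x_n=o_P(\delta)$. This completes the proof of (a).

**Step 3: the jumps, and part (b).** The function $F$ is unchanged if the basis $P(t)$ is replaced by $P(t/x_0)$. In that basis, the limits of the means of $A$, $B$ and $Q$ at $x_0$ are
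$$x_0f\,\Omega\otimes\Gamma,\qquad x_0^{q+2}f\,\Omega\mathbf d\otimes\mathbf u,\qquad x_0f\sigma^2\,\Omega\otimes\tilde\Gamma .$$
Put $\mathbf z=X\otimes P(\pm1)$. For an observation at $T=\pm x_0$, the corresponding components of $J$ have limits
$$K(1)\mathbf z\mathbf z^T,\qquad K(1)x_0^{q+1}(\mathbf d^TX)\mathbf z,\qquad K(1)^2\sigma^2\mathbf z\mathbf z^T.$$
By the symmetry of $K$, the derivative of $F$ in this direction is the same for both signs. It equals
$$\frac{2B_K\kappa_0\{1-P(1)^T\Gamma^{-1}\mathbf u\}x_0^{2q+1}}{f}(\mathbf d^TX)^2-\frac{\sigma^2\kappa_2}{(x_0f)^2}X^T\Omega^{-1}X .$$
Put $c_*=p\sigma^2/(x_0f)^2$. Using $m'(x_0)=0$, we conclude that
$$\xi_i=c_*\psi(X_i)+o(1)\omega_i\qquad\text{as }n\to\infty\text{ and }R_i\to x_0.\tag{5.9}$$
Since $(EZ)'=m_n'$, it follows that
$$c_n(x)\to c_\infty:=-2fc_*(\kappa_1-\kappa_2)\qquad\text{as }n\to\infty\text{ and }x\to x_0.\tag{5.10}$$

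Assume (6). The set $\{|R_i-x_n|\le DN^{-1/3}\}$ has probability $o(1)$, so we may replace the observations in it by a Poisson process. Then $Z^\circ$ has independent increments. By (3), (6) and (5.9), their variance per unit length is $\{\varsigma^2+o(1)\}/N$, where
$$\varsigma^2=2fc_*^2E\{\psi(X)^2\mid U=0\}.$$
The definition of $\rho_n$ and (5.4) give $x_0\rho_n=(2\varsigma/\lambda)^{2/3}N^{-1/3}$. Lyapunov's condition holds by (3). The invariance principle therefore shows that
$$2\{Z^\circ(x_n+x_0\rho_nt)-Z^\circ(x_n)\}/(\lambda x_0^2\rho_n^2)$$
converges weakly to $\mathbb W(t)$, uniformly on compact sets.

In the original sample this process is a function of $\mathscr D$. It therefore converges jointly with $\Lambda(\Delta)/\rho_n$, and the limits are independent. By (5.4) and (5.8), the similarly rescaled increments of $\tilde M$ and $M$ converge jointly to
$$\mathbb W(t)+t^2-2\mathcal G't\qquad\text{and}\qquad\mathbb W(t)+t^2.$$
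Each limit has a unique minimizer almost surely (Kim and Pollard, 1990). Part (b) follows from (5.7) and the argmin theorem, applied to the sum of the two processes as a function of two variables.

**Step 4: reduction of part (c).** By Lemma 3, there is a nonrandom $\theta\ll N^{-1/3}$ such that
$$[M-Z]\le\theta\qquad\text{and}\qquad[\tilde M-Z]\le\theta\tag{5.11}$$
with probability tending to one. Put
$$L=N^{2/3},\qquad y=N(x-x_n),\qquad\mathcal Z(y)=NZ(x),\qquad\mathcal T(y)=N\tau(x).$$
Then $\theta L^{1/2}\to0$. By (5.7), both minimizers lie in $|y|\le DL$ with probability arbitrarily near one, if the constant $D$ is large. We fix $D\geq1$ and work in the window $|y|\le(D+1)L$. The locations of the $R_i$ on this scale will be called data points.

If $\kappa_1<\kappa_2$, then (5.10) and (5.11) show that $M$ and $\tilde M$ increase strictly between data points. If $K$ is uniform, they are constant there. In either case each minimizer is a data point, and the infimum is the value just after the jump. If $\kappa_1>\kappa_2$, reverse the direction of $y$ and use left limits. This changes the signs of $c_n$ and of the $\xi_i$, and leaves the argument below unchanged.

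Call a data point $y$ *low* if
$$\mathcal Z(y')-\mathcal Z(y)\ge-\theta|\mathcal T(y')-\mathcal T(y)|\quad\text{for all }y'\text{ in the window}.\tag{5.12}$$
By (5.11), both minimizers are low. It remains to show that, with probability tending to one, $[-DL,DL]$ does not contain two low points.

**Step 5: counting pairs of low points.** Replace the data in the window by a Poisson process, as in Step 3. Its intensity tends uniformly to $2f$, and its points carry independent marks $(\xi,\omega)$. The increments of $\pm\mathcal Z+\theta\mathcal T$ over disjoint unit intervals are independent, and have the following properties.

* Their means are $O(L^{-1/2})$, by (5.5) and the choice of $\theta$.
* Their variances are bounded below, by (5.9) and (6).
* Their absolute moments of order $2+\eta$ are bounded, by (3).

Lemma 4 thus applies to walks of $O(L)$ such steps, in either direction. An extra marked point at the start of a walk contributes an initial value of at most $C\omega$. This affects only the constant, since $E\omega$ is bounded.

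Add independently marked points at $y_1<y_2$ in $[-DL,DL]$, and put $t=y_2-y_1$. If both are low, then three events occur:

* $\mathcal B_1$: inequality (5.12) holds for $y=y_1$ and $y'=y_1-j$, for all integers $1\le j\le L$;
* $\mathcal B_2$: it holds for $y=y_2$ and $y'=y_2+j$, for the same $j$;
* $\mathcal B_3$: it holds for $y\in\{y_1,y_2\}$ and all $y'\in[y_1,y_2]$.

These events depend on the marked points in $[y_1-L,y_1]$, $(y_2,y_2+L]$ and $(y_1,y_2]$, respectively. They are therefore independent. By Lemma 4, $P(\mathcal B_1)P(\mathcal B_2)\le C/L$. Let $b_n(t)$ be the supremum of $P(\mathcal B_3)$ over admissible $y_1$. By Mecke's formula, the expected number of pairs of low points is at most
$$C\int_0^{2DL}b_n(t)\,dt,\tag{5.13}$$
where $C$ may depend on $D$. Note that $\mathcal B_3$ implies
$$|\mathcal Z(y_2)-\mathcal Z(y_1)|\le\theta\{\mathcal T(y_2)-\mathcal T(y_1)\}.\tag{5.14}$$

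Suppose that $t\ge3$, and let $k=\lfloor t/3\rfloor$. On $\mathcal B_3$, the forward walk from $y_1$ and the backward walk from $y_2$ both stay nonnegative for $k$ steps. These two events are independent, so by Lemma 4 they occur together with probability at most $C/t$.

By Rosenthal's inequality, $\mathcal T(y_2)-\mathcal T(y_1)\le C't$ for a suitable $C'$, except on an event of probability at most $Ct^{-1-\eta/2}$. Now condition on all points outside $(y_1+k,y_1+2k]$, which determines the two walks. By the Berry–Esseen inequality, the conditional probability that $|\mathcal Z(y_2)-\mathcal Z(y_1)|\le C'\theta t$ is at most $C(\theta t^{1/2}+t^{-\eta/2})$. Together with (5.14), these bounds give
$$b_n(t)\le C(\theta t^{-1/2}+t^{-1-\eta/2}).$$
Hence, for $t_0\ge3$,
$$\int_{t_0}^{2DL}b_n(t)\,dt\le C(\theta L^{1/2}+t_0^{-\eta/2}).\tag{5.15}$$

Next fix $t$. Along any sequence of admissible $y_1$, the right side of (5.14) tends to zero in probability. By (5.9), (5.10) and (6), $\mathcal Z(y_2)-\mathcal Z(y_1)$ converges in law to
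$$c_\infty t+c_*\sum_{i=0}^{\Pi}\psi_i .$$
Here $\Pi$ is Poisson with mean $2ft$, and the $\psi_i$ are independent copies of $\psi(X)$ given $U=0$, independent of $\Pi$.

Under (6b), this limit has no atoms. Under (6a), $c_\infty\ne0$. Each sum $\sum_{i=0}^j\psi_i$ has at most countably many atoms, so the limit has an atom at zero for at most countably many $t$. In both cases $b_n(t)\to0$ for almost every $t$, and $\int_0^{t_0}b_n\to0$ by bounded convergence.

Let $n\to\infty$ and then $t_0\to\infty$ in (5.15). It follows that (5.13) tends to zero. Since $D$ was arbitrary, part (c) is proved. ∎

*Proof of Theorem 1.* Put $\beta_k=0$ for $k\ge s$. Then $|\mathbf a(u)-\sum_{k\le g}\beta_ku^k|\le C|u|^s$ near $0$. The normalized moment matrix of the pilot fit converges in probability to a nonsingular limit, as in Lemma 2. Hence $h_*^k(\hat\beta_k-\beta_k)$ has conditional mean $O_P(h_*^s)$ and conditional variance $O_P\{(nh_*)^{-1}\}$, so that
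$$\hat\beta_k-\beta_k=O_P(\delta_*h_*^{q+1-k}),\qquad 0\le k\le g.$$
Uniformly for $|u|\le h_*$, it follows that
$$\hat r(u)-r(u)=(\hat{\mathbf d}-\mathbf d)u^{q+1}+O_P(\delta_*|u|^{q+2}/h_*)+O(|u|^s).$$
Since $\ell\ll h_*$, the last two terms are $o_P(\delta_*\ell^{q+1})$ for $|u|\le D\ell$.

The same bias and variance argument gives $\hat\Omega-\Omega=O_P(\delta_0)$. It also gives a uniform error $O_P(\delta_0)$ on $[-h_0,h_0]$ for the polynomial fitted to the true $\varepsilon_i^2$. The pilot polynomial differs from $\mathbf a$ by $\varrho=O_P(\delta_*h_*^{q+1})$, uniformly on $[-h_*,h_*]$. Each squared residual therefore differs from $\varepsilon_i^2$ by at most $2\varrho|\varepsilon_i||X_i|+\varrho^2|X_i|^2$. This changes the fitted polynomial by $O_P(\varrho)=o_P(\delta_*)$. We have shown the following, with $h^+=h_0$:
$$(\hat r,\hat\sigma^2(\cdot),\hat\Omega)\text{ is a }(\hat{\mathbf d}-\mathbf d,\delta)\text{-perturbation whenever }\delta_*\le\delta\to0\text{ and }\delta_0\ll\delta.\tag{5.16}$$
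The first assertion follows from Proposition 1(a) with $\delta=\delta_*$.

Given $\mathscr D$, the estimator $\hat{\mathbf d}$ is linear in the errors. Its conditional covariance is
$$\sigma^2V_*\Omega^{-1}(fnh_*^{2q+3})^{-1}\{1+o_P(1)\}.$$
By (3), the fourth-moment Lyapunov ratio of any nonzero linear combination is $O_P\{(nh_*)^{-1}\}$. Consequently,
$$v_n^{-1}\Lambda\{\hat{\mathbf d}-E(\hat{\mathbf d}\mid\mathscr D)\}\to N(0,1)\quad\text{in law given }\mathscr D,\text{ in probability}.\tag{5.17}$$
Under the additional assumptions, $\delta_*=O(v_n)$, and Taylor's theorem gives
$$E(\hat{\mathbf d}\mid\mathscr D)-\mathbf d=h_*^{g-q}\{B_*\beta_{g+1}+o_P(1)\}.$$
The normal limit follows. ∎

*Proof of Theorem 2.* For (i), use (5.16) with $\delta=\delta_*+(\delta_0\rho_n)^{1/2}$, and apply Proposition 1(c). For (ii), the conditional bias of $\hat{\mathbf d}$ is $O_P(h_*^{s-q-1})=o_P(\rho_n)$. By (5.17), Proposition 1(b) applies with $\delta=\delta_*$ and $\mathcal G'=v\mathcal G$. ∎

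*Proof of Theorem 3.* Solving a linear equation shows that $n^{-(s-q-1)/(2s+1)}$ is of larger order than $N^{-1/3}$ for $s<s^*$, and equals it for $s=s^*$.

**Upper bounds.** Every sequence in $\mathcal A_s$ has a subsequence along which $\mathbf d$ converges to a nonzero limit. Our proofs cover such sequences, so the conclusions $\mathcal E_n=O_P(\delta_*)$ and $P(\hat h=h_{opt})\to1$ hold uniformly.

The upper bound in (i) now follows from Theorem 1. For (ii), we may reduce $s$ and $\alpha$ to $g+1$ if they exceed it. With the choices (3.1),
$$(nh_*^{2q+3})^{-1/2}=N^{-1/3}(\log n)^{-(2q+3)/2},$$
and $h_*^{s-q-1}\ll N^{-1/3}$ because $s>s^*$. Also $\delta_0\ll N^{-1/3}=\ell^{2(q+1)/3}$ because $\alpha>2(q+1)/3$. Thus Theorem 2(i) applies.

**Lower bounds.** Let $b=n^{-1/(2s+1)}$, $\delta=b^{s-q-1}$ and $\mathbf d^0=2c_0\mathbf e_1$. Choose a smooth function $\varphi$, supported in $[-1,1]$, with $\varphi(t)=t^{q+1}$ for $|t|\le1/2$. Define
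$$\mathbf a^z(u)=\mathbf d^0\{u^{q+1}+zb^s\varphi(u/b)\},\qquad0\le z\le z_0 .$$
For small $z_0$, all these functions lie in $\mathcal A_s$. Let $P_z$ be the law of the sample under $\mathbf a^z$, and let $h^z$ be the optimal bandwidth. Each $h^z$ is a function of $\mathscr D$, whose law does not depend on $z$.

Since $b\gg\ell$, the triple for $\mathbf a^z$ is a $(z\delta\mathbf d^0,\delta)$-perturbation of that for $\mathbf a^0$, with $h^+=\bar h$. Put
$$\mathcal K_z=\sum_i\{X_i^T(\mathbf a^z-\mathbf a^0)(U_i)\}^2/\sigma^2(U_i).$$
Then $E\mathcal K_z\le Cz^2nb^{2s+1}=Cz^2$. The Kullback–Leibler divergence between $P_z$ and $P_0$ is $E\mathcal K_z/2$. By Pinsker's inequality, their total variation distance is at most $Cz_0$.

Suppose that $K(1)=0$, or that $s<s^*$. Proposition 1(a) gives
$$h^z/h^0=1-2z\delta/(2q+3)+o_P(\delta).$$
Take $z_j=jz_0/k$ for $j=1,\dots,k$, and $c=z_0/\{2k(2q+3)\}$. With probability tending to one, the $k$ intervals $\{h:|h/h^{z_j}-1|\le c\delta\}$ are disjoint. So for every selector $\check h$,
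$$\min_jP_{z_j}(|\check h/h^{z_j}-1|\le c\delta)\le k^{-1}+Cz_0+o(1),$$
where the $o(1)$ term does not depend on $\check h$. Taking $k$ large and $z_0$ small proves the lower bound in (i). It also proves that $\mathcal R_n(s)\to1$ for $s<s^*$.

Finally, let $s=s^*$ and $z=z_0$. Then $\Lambda(z\delta\mathbf d^0)/\rho_n$ is a nonzero constant $z'$. By Proposition 1(b),
$$\liminf_nP(h^z\ne h^0)\ge P\{\mathcal V(z')\ne\mathcal V(0)\}.$$
The right side is positive, since $\mathcal V(z')$ has the law of $\mathcal V(0)+z'$. On the event $\{h^z\ne h^0\}$, a selector defines a test between two normal laws given $\mathscr D$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
$$P_0(\check h\ne h^0)+P_z(\check h\ne h^z)\ge E\big[1\{h^z\ne h^0\}\,2\Phi(-\mathcal K_z^{1/2}/2)\big].$$
Since $\mathcal K_z=O_P(1)$, the right side is bounded away from zero for large $n$. This completes the proof. ∎

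## REFERENCES

A. D. Barbour and P. Hall, On the rate of Poisson convergence, *Math. Proc. Cambridge Philos. Soc.* **95** (1984), 473–480.

S. Calonico, M. D. Cattaneo, and M. H. Farrell, On the effect of bias estimation on coverage accuracy in nonparametric inference, *J. Amer. Statist. Assoc.* **113** (2018), 767–779.

H. Chernoff, Estimation of the mode, *Ann. Inst. Statist. Math.* **16** (1964), 31–41.

D. Denisov, A. Sakhanenko, and V. Wachtel, First-passage times for random walks with nonidentically distributed increments, *Ann. Probab.* **46** (2018), 3313–3350.

J. Fan and I. Gijbels, Data-driven bandwidth selection in local polynomial fitting: Variable bandwidth and spatial adaptation, *J. Roy. Statist. Soc. Ser. B* **57** (1995), 371–394.

J. Fan, P. Hall, M. Martin, and P. Patil, On local smoothing of nonparametric curve estimators, *J. Amer. Statist. Assoc.* **91** (1996a), 258–266.

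J. Fan, I. Gijbels, T.-C. Hu, and L.-S. Huang, A study of variable bandwidth selection for local polynomial regression, *Statist. Sinica* **6** (1996b), 113–127.

P. Groeneboom, Brownian motion with a parabolic drift and Airy functions, *Probab. Theory Related Fields* **81** (1989), 79–109.

P. Groeneboom, Vertices of the least concave majorant of Brownian motion with parabolic drift, *Electron. J. Probab.* **16** (2011); arXiv:1011.0028.

P. Hall and J. S. Marron, Lower bounds for bandwidth selection in density estimation, *Probab. Theory Related Fields* **90** (1991), 149–173.

T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* **56** (1960), 13–20.

T. J. Hastie and R. J. Tibshirani, Varying-coefficient models, *J. Roy. Statist. Soc. Ser. B* **55** (1993), 757–796.

M. L. Hazelton, An optimal local bandwidth selector for kernel density estimation, *J. Statist. Plann. Inference* **77** (1999), 37–50.

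J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.* **18** (1990), 191–219.

G. Last and M. Penrose, "Lectures on the Poisson Process," Cambridge Univ. Press, Cambridge, 2017.

V. V. Petrov, "Limit Theorems of Probability Theory," Oxford Univ. Press, Oxford, 1995.

W. Zhang and S.-Y. Lee, Variable bandwidth selection in varying-coefficient models, *J. Multivariate Anal.* **74** (2000), 116–134.
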